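# Who holds the majority? Bounds and limit laws for facilitated and depressed spike pairs at a dynamic synapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Short-term plasticity under irregular input can be scored by the ratio PPF/PPD of consecutive spike pairs in which release rises to pairs in which it falls. De Pittà, Volman, Berry and Ben-Jacob simulated this ratio to describe astrocytic control of a synapse, and interpreted it through the mean-field frequency response. We analyze the ratio itself, for the Tsodyks–Markram model under stationary Poisson input.

With depression alone, PPF/PPD lies strictly between $1/(e-1)$ and $1$. With facilitation alone, it lies strictly between $1$ and $e-1$. These bounds are sharp, and in both cases the ratio is strictly monotone in the input rate and in the basal release probability $U$.

With both mechanisms we obtain limit laws. As $U\to0$, with a bounded ratio of the recovery rate to the facilitation rate $\Omega_f$, PPF/PPD drops from $e-1$ to $1/(e-1)$ at the input rate $\Omega_f/\sqrt U$, along an explicit profile. In the limit of brief facilitation and slow recovery, the majority changes at $U=(2/e)^{\Omega_f/f}$ to logarithmic accuracy, where $f$ is the input rate. Neither switch involves the recovery rate, on which both mean-field thresholds depend. Hence the mean-field conditions are neither necessary nor sufficient for a facilitated majority. We also determine the low-rate and high-rate behavior of every fixed synapse.

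## Author summary

When spikes arrive at random, some responses of a synapse exceed the previous response and others fall short of it. Which kind is more common? One might expect rises to prevail whenever faster firing increases the average response. We prove that this can fail in either direction in a standard model. For a weak synapse, the count compares the facilitation and the depletion added by a single spike, whereas the average also reflects how long depletion lasts. This changes how a count of spike pairs should be read when an astrocyte modulates release.

## Introduction

Presynaptic terminals facilitate and depress at the same time, and the balance is usually measured with two pulses delivered from rest [1]. An irregular train offers no resting state, but it does offer a long series of consecutive pairs. In their study of gliotransmission, De Pittà et al. [2] drove the Tsodyks–Markram (TM) model [3, 4] with Poisson trains. They counted the pairs showing paired-pulse facilitation (PPF) and paired-pulse depression (PPD). An astrocyte that changed the basal release probability could move PPF/PPD across one.

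Their explanation uses the mean-field frequency response. Facilitated pairs are expected to prevail when that curve slopes upward, which requires a release probability below a threshold $U_{thr}$ and an input rate below a limiting frequency $f_{lim}$. We call this the *mean-field rule*. It accounts for their main simulations. However, a slope compares two stationary states, while the count compares successive responses within one state. We therefore ask what the count actually is, and where it crosses one.

Other analyses of stochastically driven synapses treat means, variances and correlations [5, 6], or the distribution of a single response [7]. These do not determine the count. The closest is the approximation of Bayat Mokhtari et al. [7], in which each response is a function of the preceding interval only. That approximation makes PPF/PPD equal to one.

In time-series analysis, an imbalance of rises and falls is a familiar sign of irreversibility [8, 9]. The constants $1/e$ and $1-1/e$ that appear below are also those of Grünbaum's inequality for linear functionals [10], although the TM response is nonlinear. We know of no previous analytical treatment of the synaptic count.

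We first bound and order the count for all synapses with a single mechanism. The proof adapts the idea of sample-path convex ordering used for leaky-bucket traffic regulators [11, 12]. We then find the count for the full model in the limit of weak release, in the limit of separated time scales, and at extreme input rates. Finally we apply the weak-release law to a slow astrocyte. All proofs are in Text S1.

## Methods

### The synapse sampled at spike times

Let $U\in(0,1)$ be the basal release probability, written $U_0$ in [2]. Let $\Omega_f$ be the decay rate of facilitation, $\Omega_d$ the rate of recovery from depletion, and $f$ the input rate. Put

$$q=1-U,\qquad a=\Omega_f/f,\qquad b=\Omega_d/f,\qquad \beta=\Omega_d/\Omega_f .$$

In units of $1/f$, the intervals $T_n$ between spikes $n$ and $n+1$ are independent exponential variables of mean one. Let $u_n$ be the utilization at spike $n$, and $x_n$ the resources available just before it. Spike $n$ releases $R_n=u_nx_n$ and leaves a deficit $y_n=1-(1-u_n)x_n$. The TM equations give

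$$u_{n+1}=U+q\,u_ne^{-aT_n},\qquad x_{n+1}=1-y_ne^{-bT_n}. \tag{1}$$

Write $S_0=0$ and $S_k=T_{n-1}+\dots+T_{n-k}$. The stationary solution is

$$u_n=U\sum_{k\ge0}q^ke^{-aS_k},\qquad x_n=\sum_{k\ge0}\left(1-e^{-bT_{n-k-1}}\right)e^{-bS_k}\prod_{j=1}^{k}(1-u_{n-j}). \tag{2}$$

The mean utilization is $\bar u=U(1+a)/(U+a)$.

### The fraction of facilitated pairs

As in the main text of [2], a pair counts as facilitated whenever its second response is the larger. Our object is

$$p=\mathbb P(R_{n+1}>R_n).$$

Given the past, $R_{n+1}$ is a nonconstant analytic function of $T_n$, so ties have probability zero. It follows from (2) that $p$ is continuous in the parameters. By the ergodic theorem, PPF/PPD converges to $p/(1-p)$ along a stationary train.

The mean-field rule predicts $p>1/2$ when

$$U<U_{thr}=\frac{\Omega_d}{\Omega_d+\Omega_f}\qquad\text{and}\qquad f<f_{lim}=\Omega_f\left(\sqrt{\beta q/U}-1\right). \tag{3}$$

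### Three functions that describe the count

The first function describes a single mechanism. For $U\in[0,1)$ and $c>0$, set

$$w_n=\sum_{k\ge0}q^ke^{-cS_k},\qquad \pi(U,c)=\mathbb P(w_{n+1}<w_n). \tag{4}$$

The second describes slow recovery:

$$\Pi(v)=\prod_{k\ge0}\frac1{1+v(1-v)^k}\quad(0<v\le1),\qquad \Pi(0)=1/e .$$

It is continuous on $[0,1]$. Since $\sum_kv(1-v)^k=1$, we have $1/e<\Pi(v)<1/2$ for $0<v<1$.

The third describes the switch. With $\Phi$ the standard normal distribution function and $\lambda=1+\beta$, set

$$\Psi_\beta(z)=\int_0^\infty\Phi\!\left(\frac{2z(t-1)}{\sqrt{V(t)}}\right)e^{-t}\,dt,\qquad V(t)=\frac{(\lambda t-2)^2+4\lambda(t-1)^2}{2(1+\lambda)}. \tag{5}$$

By dominated convergence, $\Psi$ is jointly continuous for $\beta\ge0$ and $z\in[-\infty,\infty]$. Its values at $z=-\infty,\,0,\,+\infty$ are $1-1/e$, $1/2$ and $1/e$.

## Results

### A single mechanism wins by a factor smaller than $e-1$

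A purely depressing synapse has $\Omega_f=\infty$, so that $u_n=U$. A purely facilitating synapse has $\Omega_d=\infty$, so that $x_n=1$.

**Theorem 1.** *A purely depressing synapse has $p=\pi(U,b)$, and a purely facilitating one has $p=1-\pi(U,a)$. The function $\pi$ is strictly increasing in each argument, and*

$$1/e<\pi(U,c)<1/2 .$$

*The lower bound is approached as $(U,c)\to(0,0)$, and the upper bound as $c\to\infty$.*

For either type, a higher input rate therefore widens the majority, while a higher release probability narrows it. In particular, raising $U$ at a purely depressing synapse *increases* PPF/PPD, although it lowers the paired-pulse ratio measured from rest. This is an exact stationary counterpart of the effect seen in Figure S11 of [2].

One value is explicit. For $U=0$ and $c=1$, the variable $w_n-1$ has the Dickman law, whose density on $[0,1]$ is $e^{-\gamma}$, with $\gamma$ Euler's constant [13]. Hence $1-\pi(0,1)=\mathbb E(1/w_n)=\mathbb P(w_{n+1}\le2)=e^{-\gamma}\approx0.561$.

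### At weak synapses the majority switches at $\Omega_f/\sqrt U$

We now let both mechanisms act. Define

$$f^*=\frac{\Omega_f}{\sqrt U},\qquad z=U^{-1/4}\ln\frac f{f^*}.$$

**Theorem 2.** *Fix $K\ge1$. As $U\to0$,*

$$p=\Psi_\beta(z)+\Pi(\bar u)-\pi(0,a)+o(1), \tag{6}$$

*uniformly over $0<\beta\le K$ and $f\ge\Omega_f/K$. For fixed $\beta$, (6) holds uniformly over all $f>0$.*

*Moreover, given $\delta>0$, the following holds for all sufficiently small $U$. Throughout the range $\beta\le K$ and $\Omega_f/K\le f\le K\Omega_f/U$, one has $p>1/2$ if $z\le-\delta$, and $p<1/2$ if $z\ge\delta$.*

Equation (6) gives the whole frequency dependence of the count at a weak synapse. As $f$ grows, PPF/PPD climbs from $1$ to a plateau at $e-1$. It falls to a second plateau at $1/(e-1)$ within a window of relative width $U^{1/4}$ around $f^*$. It then returns to $1$ at rates beyond $\Omega_f/U$. For equal rate constants, the profile of the fall is

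$$\Psi_1(z)=1-\tfrac1e-\left(1-\tfrac2e\right)\Phi(\sqrt2\,z).$$

The proof explains the location. On the plateaus, to leading order,

$$R_{n+1}/R_n-1\simeq(a-\bar u)(1-T_n).$$

Each spike raises utilization by a relative amount $a$ and lowers resources by a relative amount $\bar u$. An interval of average length undoes both changes. If $a>\bar u$, the rises therefore follow the intervals shorter than average, which form a fraction $1-1/e$. If $a<\bar u$, they follow the longer intervals. The balance $a=\bar u$ gives $f\sim f^*$, and $\Omega_d$ does not enter it.

By contrast, $f_{lim}\sim\sqrt\beta\,f^*$. The mean-field rule thus fails in three ways as $U\to0$.

| Parameters | Status under (3) | Limit of PPF/PPD |
|---|---|---|
| fixed $\beta>1$, $f=\beta^{1/4}f^*$ | both conditions hold | $1/(e-1)$ |
| fixed $\beta<1$, $f=\beta^{1/4}f^*$ | $f>f_{lim}$ | $e-1$ |
| $\beta\le U$, $f=f^*/2$ | $U>U_{thr}$ | $e-1$ |

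The two frequencies agree to leading order exactly when $\Omega_d=\Omega_f$. This is the case for the facilitating synapse simulated in [2].

### With brief facilitation and slow recovery, the switch is at $U^{f/\Omega_f}=2/e$

An astrocyte changes $U$ while the input rate stays fixed. The next law covers the whole range of $U$ when $\Omega_d\ll f\ll\Omega_f$.

**Theorem 3.** *Let $\omega=U^{f/\Omega_f}$. As $a\to\infty$ and $b\to0$, uniformly over $U\in(0,1)$,*

$$p=\Pi(U)-\frac1e+\frac{1-\omega^2}2+\omega\min\!\left(\omega,\frac1e\right)+o(1). \tag{7}$$

*In particular, for each $\delta>0$, eventually $p>1/2$ whenever $\delta\le\omega\le2/e-\delta$, and $p<1/2$ whenever $\omega\ge2/e+\delta$ and $U\le1-\delta$.*

In this limit, suppressing release moves the count in three stages. As $U$ decreases from one, PPF/PPD first falls from $1$ to $1/(e-1)$. It then rises, crosses $1$ at $\omega=2/e$, and peaks at $\coth1\approx1.31$ when $\omega=1/e$. Finally it falls back to $1$. The direction in which the count changes therefore does not identify the direction in which release was modulated.

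### Every synapse has a depressed majority at sufficiently high rates

The next result needs no small synaptic parameter.

**Theorem 4.** *Fix $U\in(0,1)$ and $\Omega_f,\Omega_d\in(0,\infty)$.*

*(a) As $f\to\infty$,*

$$p=\frac12-\frac{(1-U)(1+2U)}{4U}\,\frac{\Omega_f}f+o(1/f).$$

*(b) As $f\to0$, $p\to1/2$, with one exception: if $\Omega_d=\Omega_f$ and $U=1/2$, then $p\to5/9$.*

In (a), the leading excess of depressed pairs is again independent of the recovery rate, and it shrinks as $U$ increases.

The exception in (b) is the facilitating synapse of [2] with its release probability raised exactly to $U_{thr}$. Every response of that synapse is smaller than its resting response, yet at low rates rises outnumber falls five to four. By continuity, a facilitated majority also occurs for some $U>U_{thr}$ with the same rate constants.

### Depression can enlarge a facilitated majority

One might expect a mixed synapse to obey the bounds for the two pure types. It need not.

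**Proposition 5.** *Fix $b>0$ and $\kappa\in(0,1)$, and put $U=\kappa a^2$. Then $p$ has a limit as $a\to0$. As $\kappa\to0$, this limit equals*

$$1-\frac1e+\kappa\,\frac{1-(1+b)e^{-b}}{e\,b}+o(\kappa).$$

The coefficient of $\kappa$ is positive. Some synapses with depletion thus have PPF/PPD above $e-1$, a value that no purely facilitating synapse reaches.

### A slow astrocyte acts on a weak synapse through the median release probability

Suppose the basal release probability at time $t$ is $\mathcal U(\varepsilon t)$. Here $\mathcal U$ takes values in $[0,1]$ and is independent of the input, as in [2]. Assume that, almost surely, $\mathcal U$ is continuous at $0$ and $0<\mathcal U(0)<1$. Let $p_\varepsilon$ be the probability that a pair beginning with a spike at time $0$ is facilitated.

**Corollary 6.** *As $\varepsilon\to0$, $p_\varepsilon\to\mathbb E\,p(\mathcal U(0))$. Suppose also that $\mathcal U(t)=(\Omega_f/f)^2\kappa(t)$, where $\Omega_f$, $\Omega_d$ and the bounded process $\kappa$ are fixed, and $\mathbb P(\kappa(0)=1)=0$. Then*

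$$\lim_{f\to\infty}\lim_{\varepsilon\to0}p_\varepsilon=\frac1e+\left(1-\frac2e\right)\mathbb P(\kappa(0)<1).$$

For stationary modulation in this limit, facilitated pairs prevail exactly when the release probability is below $(\Omega_f/f)^2$ more than half of the time.

As an example, take the release-decreasing astrocyte of [2], so that $\kappa=\kappa^*(1-\Gamma)$ with $\kappa^*>1$. Let Poisson glutamate release events of rate $f_C$ reset the receptor occupancy $\Gamma$ to one, after which it decays at rate $\Omega_G$. Then $\mathbb P(\kappa<1)=1-(1-1/\kappa^*)^{f_C/\Omega_G}$, and the limiting majority changes at

$$f_C=\frac{\Omega_G\ln2}{\ln\left[\kappa^*/(\kappa^*-1)\right]} .$$

## Discussion

Our results support the central observation of [2]: changing the basal release probability can reverse the majority of spike pairs. They also show that this reversal and the change of slope of the frequency response are different transitions. At weak synapses they are separated by a factor $\sqrt{\Omega_d/\Omega_f}$ in frequency. The model therefore predicts that changing vesicle recovery alone moves the mean-field peak but, to leading order, leaves the reversal of the count in place.

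Theorem 1 holds at all parameter values for a single mechanism. The laws for the full model are limits, and we have not bounded their errors at given physiological parameters. In particular, the window in Theorem 2 narrows only as $U^{1/4}$, so a sharp switch should not be expected at $U=0.15$. As in [2], $R_n$ is the response averaged over quantal fluctuations for a given train, and the astrocyte receives no feedback from the synapse.

Proposition 5 shows that the upper bound $1-1/e$ does not extend to mixed synapses. We do not know whether the lower bound $1/e$ does.

---

# Supplementary Text S1

We write $\|\cdot\|_r$ for the $L^r$ norm, and $O_P$, $o_P$ for orders in probability. Limits are taken along sequences of parameters, with all synapses driven by the same intervals $T_n$. The constant $C$ may depend on $r$, but stays bounded along the sequence.

We use the following form of Burkholder's inequality [14]. For martingale differences $d_k$ and $r\ge2$,

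$$\Big\|\sum_kd_k\Big\|_r\le C_r\Big(\sum_k\|d_k\|_r^2\Big)^{1/2}. \tag{S1}$$

## I. Fluctuations of the synaptic variables

### 1. Moment bounds

Define

$$\bar x=\frac b{b+\bar u},\quad \eta_n=\frac{u_n}{\bar u}-1,\quad \xi_n=\frac{x_n}{\bar x}-1,\quad \rho_u=\frac q{1+a},\quad \rho_x=\frac{1-\bar u}{1+b}.$$

Then $1-\rho_u=(a+U)/(1+a)$ and $1-\rho_x=(b+\bar u)/(1+b)$.

The function $\chi_c(t)=[1-(1+c)e^{-ct}]/c$ satisfies

$$\mathbb E\chi_c(T_n)=0,\qquad |\chi_c(t)|\le1+t,\qquad |\chi_c(t)-(t-1)|\le c(t+t^2).$$

Substituting $e^{-ct}=(1-c\chi_c(t))/(1+c)$ in (1) gives the exact equations

$$\eta_{n+1}=\rho_u\eta_n-a\rho_u\chi_a(T_n)(1+\eta_n), \tag{S2}$$

$$\xi_{n+1}=\rho_x\xi_n+\chi_b(T_n)(\bar u-b\rho_x\xi_n)-\bar ue^{-bT_n}\eta_n(1+\xi_n). \tag{S3}$$

**Lemma 1.** *Let $a\to0$ or $a\to\infty$, with $U$ arbitrary, and fix $r\ge2$. Then $\|\eta\|_r\to0$. If $a\to0$, then $\|\eta\|_r\le Ca/\sqrt{a+U}$. In either case, if also $b\to0$, then*

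$$\|\xi\|_r\le C\frac{\bar u}{b+\bar u}\left(\sqrt{b+\bar u}+\|\eta\|_{2r}\right). \tag{S4}$$

*Proof.* We first bound $\eta$, and show that $\mathbb E(1+\eta)^m$ is eventually bounded for every integer $m$, positive or negative.

If $a\to\infty$, both assertions follow from $u_n\ge U$, from $\bar u/U\to1$, and from

$$\|u_n/U-1\|_r\le\sum_{k\ge1}(1+ra)^{-k/r}\to0 .$$

If $a\to0$, write $1+\eta_n=\sum_k(1-\rho_u)\rho_u^kM_k$ with $M_k=(1+a)^ke^{-aS_k}$. We have $\mathbb EM_k^m=\theta^k$, where $\theta=(1+a)^m/(1+ma)=1+O(a^2)$. Jensen's inequality gives

$$\mathbb E(1+\eta)^m\le\frac{1-\rho_u}{1-\rho_u\theta}.$$

This is bounded because $1-\rho_u\ge a/(1+a)$. Iterating (S2) and using (S1) now gives $\|\eta\|_r\le Ca(1-\rho_u)^{-1/2}$.

Next we bound $1+\xi$. For $u\in(0,1)$,

$$(1-u)^k\le2(1+ku)^{-2}\le2(1+k\bar u)^{-2}\max(1,\bar u/u)^2 .$$

Hölder's inequality, stationarity and the negative moments therefore give

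$$\Big\|\prod_{j=1}^k(1-u_{n-j})\Big\|_{2r}\le\|(1-u_n)^k\|_{2r}\le C(1+k\bar u)^{-2}.$$

By (2), $\|x_n\|_r\le\min(1,Cb/\bar u)\le C'\bar x$. So $\|1+\xi\|_r$ is bounded for every $r$.

Finally, iterate (S3). Apply (S1) to its second term and the triangle inequality to its third:

$$\|\xi\|_r\le C\frac{\bar u+b\|\xi\|_r}{\sqrt{b+\bar u}}+C\frac{\bar u\|\eta\|_{2r}}{b+\bar u}.$$

Since $b/\sqrt{b+\bar u}\le\sqrt b\to0$, the term containing $\|\xi\|_r$ can be absorbed on the left. ∎

### 2. Changes from one spike to the next

We record four estimates.

**(A)** If $a,U\to0$, then (S2) and Lemma 1 give

$$\frac{u_{n+1}}{u_n}-1=-a\rho_u\chi_a(T_n)-\frac{(1-\rho_u)\eta_n}{1+\eta_n}=a\left[1-T_n+O_P(\sqrt{a+U})\right].$$

**(B)** Suppose $b,\bar u\to0$, and $a$ tends to $0$ or $\infty$. Then (S3) and (S4) give

$$\frac{x_{n+1}}{x_n}-1=\bar u\left[T_n-1+O_P\left(\sqrt{b+\bar u}+\|\eta\|_4\right)\right].$$

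**(C)** Suppose $b\to0$, $\bar u\to v>0$, and $a$ tends to $0$ or $\infty$. Then $p\to\Pi(v)$.

Indeed, iterating (S3) shows that $1+\xi_n$ converges in $L^2$ to $X_n=\sum_{k\ge1}v(1-v)^{k-1}T_{n-k}$. Thus $R_n/(\bar u\bar x)\to X_n$ in probability. Since $X_{n+1}-X_n=v(T_n-X_n)$, we get $p\to\mathbb Ee^{-X_n}=\Pi(v)$.

**(D)** For all parameters,

$$\mathbb E\left|\ln(x_{n+1}/x_n)\right|\le2(1+1/a)\ln(1/q).$$

To see this, let $h(u)=-\ln(1-u)$. Convexity and $1-u_{n+1}=q(1-u_ne^{-aT_n})$ give $h(u_{n+1})\le h(U)+e^{-aT_n}h(u_n)$. Iterate from $u=0$ in the distant past and take the monotone limit. This yields $\mathbb Eh(u_n)\le(1+1/a)h(U)$.

The variable $\ln x_n$ is integrable because $x_{n+1}\ge1-e^{-bT_n}$. Hence $\ln(x_{n+1}/x_n)$ has mean zero. Its negative part is at most $h(u_n)$, which proves (D).

## II. Synapses with a single mechanism

### 1. The equivalent period

For pure facilitation, $R_n=Uw_n$ with $c=a$. For pure depression, $y_{n+1}=U+qy_ne^{-bT_n}$. So $y_n=Uw_n$ with $c=b$, and $R_n=U(1-y_n)/q$. This proves the first sentence of Theorem 1.

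Define $\tau_n\in(0,\infty)$ by $w_n=1/(1-qe^{-c\tau_n})$. It is the period of the regular train that would maintain the present state. Because $w_{n+1}=1+qw_ne^{-cT_n}$, we have $w_{n+1}<w_n$ exactly when $T_n>\tau_n$. Thus

$$\pi=\mathbb Ee^{-\tau_n}.$$

Taking logarithms in $w_{n+1}e^{-c\tau_{n+1}}=w_ne^{-cT_n}$ gives

$$\tau_{n+1}+G(\tau_{n+1})=T_n+G(\tau_n), \tag{S5}$$

where $G(t)=c^{-1}\ln(1-qe^{-ct})$. Since $G(\tau_n)=-c^{-1}\ln w_n$ is integrable, $\mathbb E\tau_n=1$.

### 2. A comparison valid for every spike train

Equation (S5) describes a reservoir with inflow $T$, outflow $\tau$ and content $G(\tau)$. For any continuous nondecreasing $G$ on $(0,\infty)$, it determines a unique $\tau_{n+1}$, which lies between $\tau_n$ and $T_n$.

**Lemma 2.** *Let $G_1$, $G_2$ and $G_2-G_1$ be continuous and nondecreasing. Let $\tau^i$ solve (S5) with $G=G_i$, the same positive inputs, and $\tau_0^i=\ell>0$. Then for every $N$,*

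$$\sum_{n=1}^N(\tau_n^2-\ell)^+\le\sum_{n=1}^N(\tau_n^1-\ell)^+ .$$

*Proof.* Subtract constants so that $G_i(\ell)=0$. Then $H=\min(G_1,G_2)$ equals $G_2$ below $\ell$ and $G_1$ above $\ell$. Let $\sigma$ solve (S5) with $G=H$ and $\sigma_0=\ell$.

We claim that $H(\sigma_n)\le G_i(\tau_n^i)$ for all $n$ and both $i$. This holds at $n=0$. If it holds at $n$, then

$$\sigma_{n+1}+H(\sigma_{n+1})\le\tau_{n+1}^i+G_i(\tau_{n+1}^i). \tag{S6}$$

If it failed at $n+1$, we would have $H(\sigma_{n+1})>G_i(\tau^i_{n+1})\ge H(\tau^i_{n+1})$. This forces $\sigma_{n+1}>\tau^i_{n+1}$, contradicting (S6). The claim follows.

The map $t\mapsto t+H(t)$ is strictly increasing. So (S6) with $i=2$ gives $\min(\sigma_n,\ell)\le\min(\tau_n^2,\ell)$, and with $i=1$ it gives $\max(\sigma_n,\ell)\le\max(\tau_n^1,\ell)$. Adding these,

$$(\tau_n^2-\ell)^+-(\tau_n^1-\ell)^+\le\tau_n^2-\sigma_n .$$

By (S5), the right side sums to $H(\sigma_N)-G_2(\tau_N^2)\le0$. ∎

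### 3. Proof of Theorem 1

We have $G'(t)=q/(e^{ct}-q)$ and $G(\infty)=0$. Take distinct parameter pairs with $U_1\ge U_2$ and $c_1\ge c_2$. Then $G_1'<G_2'$ and $G_1>G_2$ everywhere. We also allow $G_1\equiv0$, for which $\tau^1_{n+1}=T_n$ and $\mathbb Ee^{-\tau^1}=1/2$.

Two solutions $\tau,\tilde\tau$ of (S5) with the same $G$ and the same inputs stay ordered. Telescoping then gives $\sum_{n\ge1}|\tau_n-\tilde\tau_n|\le|G(\tau_0)-G(\tilde\tau_0)|$. So the initial value does not affect the time averages in Lemma 2. By the ergodic theorem, the stationary solutions satisfy

$$\mathbb E(\tau^2-\ell)^+\le\mathbb E(\tau^1-\ell)^+\qquad(\ell>0). \tag{S7}$$

Now use the identity $e^{-t}=1-t+\int_0^\infty(t-\ell)^+e^{-\ell}d\ell$. Since $\mathbb E\tau^i=1$, it gives $\mathbb Ee^{-\tau^2}\le\mathbb Ee^{-\tau^1}$.

If equality held, (S7) would be an equality for all $\ell$, and the two laws would coincide. But (S5) gives

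$$e^t\,\mathbb P(\tau>t)=\mathbb E\min\left(e^t,e^{G(\tau)-G(t)}\right)\longrightarrow\mathbb Ee^{G(\tau)}\qquad(t\to\infty).$$

Equal laws would therefore contradict $G_1>G_2$. This proves strict monotonicity and $\pi<1/2$.

The same limit shows that $\tau$ is not constant, so Jensen's inequality gives $\pi>1/e$.

As $c\to\infty$, $G(\tau_n)=-c^{-1}\ln w_n\to0$. Hence $\tau_{n+1}-T_n\to0$ and $\pi\to1/2$. By (A), $\pi(c,c)\to\mathbb P(T_n>1)=1/e$ as $c\to0$. Monotonicity extends this to all $(U,c)\to(0,0)$. ∎

## III. The full model

### 1. Low input rates: proof of Theorem 4(b)

Let $a\to\infty$ with $\beta$ fixed. For later use we let $U$ vary too, requiring only that it stay away from $1/2$ if $\beta=1$. Put $A_n=e^{-aT_n}$ and $B_n=e^{-bT_n}$. From (1),

$$R_{n+1}-U=qu_nA_n-u_{n+1}y_nB_n,\qquad y_{n+1}=u_{n+1}+(1-u_{n+1})y_nB_n. \tag{S8}$$

Hence $U\le u_n\le y_n$ and $\mathbb Ey_n\le(1+1/a)(1+1/b)U$. So $u_n/U$ and $y_n/U$ tend to one in probability, and

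$$R_{n+1}/U-1=(1+o_P(1))\,qA_n-(1+o_P(1))\,UB_n .$$

Let $g(t)=qe^{-at}-Ue^{-bt}$. If $\beta\ne1$, then $|\ln(q/U)+(b-a)T_n|\to\infty$ in probability, because $T_n$ has a bounded density. One of the two terms therefore dominates, and $|g(T_n)|=(1+o_P(1))\max(qA_n,UB_n)$. If $\beta=1$, then $g(t)=(1-2U)e^{-at}$.

In both cases $R_{n+1}/U-1=(1+o_P(1))g(T_n)$, and

$$\big|\ln|g(T_n)/g(T_{n-1})|\big|\ge\min(a,b)\,|T_n-T_{n-1}|-o_P(1).$$

With probability tending to one, $R_{n+1}-R_n$ thus has the sign of the symmetric variable $g(T_n)-g(T_{n-1})$. Hence $p\to1/2$.

If instead $\beta=1$ and $U=1/2$, then (S8) gives

$$\tfrac12-R_{n+1}=\tfrac12A_n\left[(1-u_n)y_{n-1}A_{n-1}+u_ny_nA_n\right]=\left(\tfrac18+o_P(1)\right)A_n(A_{n-1}+A_n).$$

Take logarithms and divide by $a$. Then $p$ tends to the probability that

$$T_n+\min(T_n,T_{n-1})>T_{n-1}+\min(T_{n-1},T_{n-2}).$$

This inequality holds whenever $T_n>T_{n-1}$. Otherwise it holds exactly when $T_{n-2}<T_n<T_{n-1}$ and $T_n-T_{n-2}>T_{n-1}-T_n$. That ordering has probability $1/6$. Given the ordering, the two gaps are independent exponentials of rates $2$ and $1$. The limit is therefore $\frac12+\frac16\cdot\frac13=\frac59$. ∎

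### 2. High input rates: proof of Theorem 4(a)

In this section, a random $O(\cdot)$ is meant in every $L^r$. Let $W_n=\sum_{j\ge1}q^jT_{n-j}$, so that $W_{n+1}=q(W_n+T_n)$. By (2), $1-u_n=aW_n+O(a^2)$ and $x_n/b=O(1)$.

Using (1) once gives $x_n/b=T_{n-1}+O(a)$. Using it again gives

$$R_{n+1}/b=T_n+a\left[W_nT_{n-1}-q(W_n+T_n)T_n-\tfrac12\beta T_n^2\right]+O(a^2).$$

Subtract the same formula for $R_n$, and expand the bracket about $T_n=T_{n-1}$:

$$(R_{n+1}-R_n)/b=(T_n-T_{n-1})(1+O(a))+aJ+O(a^2),$$

$$J=(1+U)W_nT_{n-1}-qT_{n-1}^2-W_{n-1}T_{n-2}.$$

Divide by the factor $1+O(a)$. By Markov's inequality, outside an event of probability $O(a^2)$, that factor is positive and the quotient differs from $T_n-T_{n-1}+aJ$ by at most $a^{3/2}$. The variable $T_n$ is independent of $(T_{n-1},J)$ and has density at most one. Hence

$$p=\mathbb E\min\left(1,e^{aJ-T_{n-1}}\right)+O(a^{3/2})=\tfrac12+a\,\mathbb E\left[Je^{-T_{n-1}}\right]+o(a).$$

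The last step is dominated convergence, since $v\mapsto\min(1,e^v)$ is Lipschitz.

Finally, $\mathbb Ee^{-T}=\frac12$ and $\mathbb E[Te^{-T}]=\mathbb E[T^2e^{-T}]=\frac14$. Also $\mathbb EW_n=q/U$ and $\mathbb E[W_{n-1}T_{n-2}]=q(1+U)/U$. Therefore

$$\mathbb E\left[Je^{-T_{n-1}}\right]=\frac{q(1+U)}{4U}-\frac q4-\frac{q(1+U)}{2U}=-\frac{q(1+2U)}{4U}.\qquad∎$$

### 3. The switching window

**Lemma 3.** *If $U\to0$, $\beta\to\beta_*\in[0,\infty)$ and $z\to z_*\in\mathbb R$, then $p\to\Psi_{\beta_*}(z_*)$.*

*Proof.* Put $\lambda=1+\beta_*$. Since $U/a^2=e^{2zU^{1/4}}$, we have $U\sim a^2$ and

$$\bar u/a=1+2z_*\sqrt a+o(\sqrt a),\qquad 1-\rho_u=a+O(a^2),\qquad 1-\rho_x=b+\bar u+O(a^2)\sim\lambda a .$$

By Lemma 1, $\eta$ and $\xi$ are $O(\sqrt a)$ in every $L^r$. Equations (S2) and (S3) then give

$$u_{n+1}/u_n-1=-a(T_n-1)-a\eta_n+O_P(a^2),$$

$$x_{n+1}/x_n-1=\bar u(T_n-1)-\bar u\eta_n-(b+\bar u)T_n\xi_n+O_P(a^2).$$

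Consequently,

$$a^{-3/2}\left(\frac{R_{n+1}}{R_n}-1\right)=2z_*(T_n-1)-\frac{2\eta_n+\lambda T_n\xi_n}{\sqrt a}+o_P(1). \tag{S9}$$

Let $\hat\eta,\hat\xi$ be the stationary solutions of the linear equations

$$\hat\eta_{n+1}=\rho_u\hat\eta_n-a(T_n-1),\qquad \hat\xi_{n+1}=\rho_x\hat\xi_n-\bar u\hat\eta_n+\bar u(T_n-1).$$

The difference $\eta-\hat\eta$ is driven by martingale differences of $L^2$ norm $O(a^{3/2})$, so $\|\eta-\hat\eta\|_2=O(a)$. The difference $\xi-\hat\xi$ is driven by martingale differences of the same size and by a remainder of $L^2$ norm $O(a^2)$. So $\|\xi-\hat\xi\|_2=O(a)$ as well.

Stationarity gives

$$(1-\rho_u^2)\,\mathbb E\hat\eta^2=a^2,\qquad (1-\rho_u\rho_x)\,\mathbb E\hat\eta\hat\xi=-a\bar u-\rho_u\bar u\,\mathbb E\hat\eta^2,$$

$$(1-\rho_x^2)\,\mathbb E\hat\xi^2=\bar u^2(1+\mathbb E\hat\eta^2)-2\rho_x\bar u\,\mathbb E\hat\eta\hat\xi .$$

It follows that

$$\frac{\mathbb E\hat\eta^2}a\to\frac12,\qquad \frac{\mathbb E\hat\eta\hat\xi}a\to-\frac3{2(1+\lambda)},\qquad \frac{\mathbb E\hat\xi^2}a\to\frac{4+\lambda}{2\lambda(1+\lambda)}.$$

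Both $\hat\eta_n/\sqrt a$ and $\hat\xi_n/\sqrt a$ are linear forms in the variables $T_{n-k}-1$, $k\ge1$, with coefficients uniformly $O(\sqrt a)$. By the Lindeberg theorem, they converge jointly to a centered Gaussian vector independent of $T_n$.

Given $T_n=t$, the limit in (S9) is therefore Gaussian, with mean $2z_*(t-1)$ and variance

$$2-\frac{6\lambda t}{1+\lambda}+\frac{\lambda(4+\lambda)t^2}{2(1+\lambda)}=V(t).$$

This variance is positive for $t\ne1$. So the limit has no atom at zero, and the probability that it is positive is given by (5). ∎

**Lemma 4.** *For every $\beta\ge0$ and $z>0$, $\Psi_\beta(z)<1/2<\Psi_\beta(-z)$.*

*Proof.* Since $\Psi_\beta(-z)=1-\Psi_\beta(z)$, it suffices to prove the first inequality. Put

$$Q(t)=(\lambda t-2)^2+4\lambda(t-1)^2,\qquad m(t)=(t-1)\sqrt{4\lambda/Q(t)}.$$

Let $T$ be exponential of mean one, and let $M$ and $N$ be the positive and negative parts of $m(T)$. Then

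$$\Psi_\beta(z)-\tfrac12=\mathbb E\psi(M)-\mathbb E\psi(N),$$

where $\psi(v)=\Phi(kv)-\frac12$ for a constant $k>0$. For $v\ge0$ we have $\psi(v)=\int_0^\infty\min(v,\ell)\,|\psi''(\ell)|\,d\ell$. It is thus enough to show that

$$\mathbb E\min(N,\ell)>\mathbb E\min(M,\ell)\qquad(\ell>0). \tag{S10}$$

Note that $\mathbb P(M>0)=1/e$ and

$$m(t)^{-2}=1+\frac1{4\lambda}\left(\lambda+\frac{\lambda-2}{t-1}\right)^2 .$$

*Case $\lambda\ge2$.* The term in parentheses is at least $\lambda$ for $t>1$. Its modulus is at most $\lambda$ for $t\le1/2$. Thus $N\ge\sup M$ on the event $T\le1/2$. This event has probability $1-e^{-1/2}>1/e$, which proves (S10).

*Case $1\le\lambda<2$.* Both $|m|$ and $Q$ decrease strictly on $[0,1]$. With $N_0=|m(0)|$, it follows that $N_0(1-T)<N\le N_0$ when $0<T<1$. For $\ell\le N_0$, therefore,

$$\mathbb E\min(N,\ell)\ge\ell\,\mathbb EN/N_0>\ell\,\mathbb E(1-T)^+=\ell/e\ge\mathbb E\min(M,\ell).$$

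For $\ell>N_0$, it suffices to show $\mathbb EN>\mathbb EM$.

The probability density $e(1-t)e^{-t}$ on $[0,1]$ has first two moments $3-e$ and $11-4e$. Under it, $Q/(4\lambda)$ has mean

$$\frac1\lambda+3-e+\frac{(11-4e)\lambda}4<\frac1\lambda+0.35 .$$

Jensen's inequality gives $e\,\mathbb EN>(1/\lambda+0.35)^{-1/2}$.

On the other hand, $\min Q=4(2-\lambda)^2/(\lambda+4)$ and $\lambda+4\le5\lambda$. So $m(1+s)\le\min(1,s/s_0)$ for $s>0$, where $s_0=(2/\lambda-1)/\sqrt5$. Hence

$$e\,\mathbb EM\le\frac{1-e^{-s_0}}{s_0}\le\frac1{1+s_0/2}\le(1+s_0)^{-1/2}.$$

It remains to check that $1/\lambda+0.35<1+s_0$. This inequality is affine in $1/\lambda$, and it holds at both $1/\lambda=1/2$ and $1/\lambda=1$. ∎

### 4. Weak release: proof of Theorem 2

Take any admissible sequence with $U\to0$. Pass to a subsequence along which $\beta$, $a$, $\bar u$, $z$ and $U/a^2$ converge in the extended reals. It suffices to verify (6) on each such subsequence. The following cases are exhaustive.

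**(i) $a\to\infty$.** This is allowed only for fixed $\beta$. Section III.1 gives $p\to1/2$.

**(ii) $a\to a_*\in(0,\infty)$.** By (D), $x_{n+1}/x_n\to1$ in probability. Also $u_n/U$ converges almost surely to $w_n$ with parameters $(0,a_*)$. Thus $p\to1-\pi(0,a_*)$.

**(iii) $a\to0$ and $U/a^2\to0$.** By (D), $\ln(x_{n+1}/x_n)=o_P(a)$. Then (A) gives $p\to\mathbb P(T_n<1)=1-1/e$.

**(iv) $U/a^2\to r_*\in(0,\infty]$, $\bar u\to0$ and $|z|\to\infty$.** Here $a$, $b$ and $U/a$ are $O(\bar u)$. By (A) and (B),

$$\frac1{\bar u}\left(\frac{R_{n+1}}{R_n}-1\right)=\left(1-\frac a{\bar u}\right)(T_n-1)+O_P(\sqrt{\bar u}),\qquad 1-\frac a{\bar u}=1-e^{-2zU^{1/4}}+O(\bar u).$$

If $r_*\ne1$, the coefficient of $T_n-1$ has a nonzero limit. If $r_*=1$, it is asymptotic to $2z\sqrt{\bar u}$. In both cases it dominates the error and has the sign of $z$. So $p\to1/e$ if $z\to+\infty$, and $p\to1-1/e$ if $z\to-\infty$.

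**(v) $z$ has a finite limit.** Lemma 3 applies.

**(vi) $\bar u\to v>0$.** Then $a=O(U)$ and $b\to0$, so (C) gives $p\to\Pi(v)$.

Now compare these limits with (6). In (i)–(iii), $\Psi_\beta(z)+\Pi(\bar u)\to1$. In (iv) and (v), $\Pi(\bar u)-\pi(0,a)\to0$. In (vi), $\Psi_\beta(z)-\pi(0,a)\to0$. Together with Theorem 1 and the continuity of $\pi(0,\cdot)$, this proves (6).

For the last assertion, the stated range of $f$ excludes (i) and forces $v<1$ in (vi). If $|z|\ge\delta$, every remaining limit lies strictly on the asserted side of $1/2$. This follows from Theorem 1, Lemma 4 and $\Pi(v)<1/2$. There can therefore be no sequence of counterexamples with $U\to0$. ∎

### 5. Separated time scales: proof of Theorem 3

Again pass to subsequences. If $U\to v>0$, then $\bar u\to v$ and $\omega\to1$, and (7) follows from (C).

Suppose $U\to0$. Write $U=e^{-as}$, so that $\omega=e^{-s}$, and let $s\to s_*\in[0,\infty]$. Since $u_n/U\to1$ in probability, (1) gives $\ln(u_{n+1}/U)=(1+o_P(1))e^{-aT_n}$. Combining this with (B) and $\bar u\sim U$,

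$$\ln\frac{R_{n+1}}{R_n}=(1+o_P(1))e^{-aT_n}-(1+o_P(1))e^{-aT_{n-1}}+e^{-as}\left(T_n-1+o_P(1)\right).$$

The numbers $T_n$, $T_{n-1}$ and $s_*$ are almost surely distinct, and the term belonging to the smallest of them dominates. With $\omega_*=e^{-s_*}$, the limit of $p$ is

$$\mathbb P\big(T_n<\min(T_{n-1},s_*)\big)+\mathbb P\big(T_{n-1}>s_*,\ T_n>\max(s_*,1)\big)=\frac{1-\omega_*^2}2+\omega_*\min\left(\omega_*,\frac1e\right).$$

This proves (7). The last expression exceeds $1/2$ for $0<\omega_*<2/e$, and is below $1/2$ for $2/e<\omega_*\le1$. Together with $\Pi(v)<1/2$ for $v<1$, this proves the remaining assertions. ∎

### 6. Exceeding the pure bound: proof of Proposition 5

Here $\bar u\sim\kappa a$. Iterating (S8) gives

$$y_n=\sum_{k\ge0}u_{n-k}\,e^{-bS_k}\prod_{j=0}^{k-1}(1-u_{n-j}).$$

By Lemma 1, the $k$-th term divided by $\bar u$ tends to $e^{-bS_k}$ in $L^1$, and its norm is at most $C(1+2b)^{-k/2}$. Thus $y_n/\bar u\to w_n$ with parameters $(0,b)$, and $(1-x_n)/\bar u\to w_n-1$. Together with (A), this gives, in probability,

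$$\frac1a\left(\frac{R_{n+1}}{R_n}-1\right)\longrightarrow1-T_n+\kappa\left[w_n(1-e^{-bT_n})-1\right].$$

As a function of $T_n$, the limit is concave, positive at zero and eventually negative. It has a single positive zero $t_\kappa$, so $p\to1-\mathbb Ee^{-t_\kappa}$.

We have $|t_\kappa-1|\le\kappa w_n$, and $(t_\kappa-1)/\kappa\to w_n(1-e^{-b})-1$ as $\kappa\to0$. Dominated convergence and $\mathbb Ew_n=1+1/b$ complete the proof. ∎

### 7. Slow astrocytic modulation: proof of Corollary 6

Let $U_n$ be the basal release probability at spike $n$. The first series in (2) becomes

$$u_n=\sum_{k\ge0}U_{n-k}\,e^{-aS_k}\prod_{j=0}^{k-1}(1-U_{n-j}),$$

and the second is unchanged. As $\varepsilon\to0$, each $U_n$ tends almost surely to $\mathcal U(0)$. The terms of the two series are bounded by the almost surely summable sequences $e^{-aS_k}$ and $e^{-bS_k}$.

Both responses of the pair therefore converge to those of the synapse with constant $U=\mathcal U(0)$. Ties have probability zero, which proves the first limit.

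For the second, $f/f^*=\sqrt{\kappa(0)}$. By Theorem 2, as $f\to\infty$, $p(\mathcal U(0))$ tends to $1-1/e$ if $\kappa(0)<1$, and to $1/e$ if $\kappa(0)>1$. Bounded convergence finishes the proof. ∎
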